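# Convergence and Failure of Diagonally Scaled Gradient Methods on Convex Functions with Unbounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient methods in which each component of $x\in\Re^n$ has its own stepsize. The cost $f$ is convex and bounded below and has a Lipschitz gradient, but neither its level sets nor the iterates are assumed bounded. We show that unconstrained diagonal AdaGrad can fail in this setting. For any positive values of its two parameters, there are two smooth convex functions on $\Re^{11}$, with bounded gradients and a common minimizer, on whose average the method with random sampling stays a fixed amount above the optimal cost forever, with probability as close to 1 as desired. For square summable stepsizes and zero-mean errors with the usual variance bound, we then ask how unequal the stepsizes may be. The cost converges to its infimum if every component receives stepsize at least $c/\log^2k$ during the $k$th unit of accumulated stepsize, and no larger exponent works in all dimensions. If each component merely receives infinite total stepsize, then $f(x_t)\to\inf f$ for $n\le2$ and $\nabla f(x_t)\to0$ for $n\le3$. Each statement is false in the next dimension, even without errors.

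**Key words.** gradient methods, asynchronous algorithms, diagonal scaling, AdaGrad, gradient convergence

**AMS subject classifications.** 62L20, 90C25

## 1. Introduction

Our subject is the unconstrained problem

$$\text{minimize } f(x),\qquad x\in\Re^n, \tag{1.1}$$

where $f$ is convex, $f^*=\inf f$ is finite, and $\nabla f$ is Lipschitz continuous with constant $L$. We ask whether boundedness assumptions can be dispensed with in the analysis of the iteration

$$x_{t+1}=x_t-\Gamma_t\big(\nabla f(x_t)+w_t\big),\qquad \Gamma_t=\mathrm{diag}(\gamma_{t,1},\dots,\gamma_{t,n}). \tag{1.2}$$

Let $\mathcal F_t$ be an increasing sequence of $\sigma$-fields to which $x_t$ is adapted, and write $\gamma_t=\max_i\gamma_{t,i}$. Our positive results use the following conditions, all understood with probability 1.

(a) The stepsizes $\gamma_{t,i}$ are nonnegative and $\mathcal F_t$-measurable, and $\sum_t\gamma_t^2<\infty$.

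(b) For every $i$, $\sum_t\gamma_{t,i}=\infty$.

(c) For some constant $A$,

$$E[w_t\mid\mathcal F_t]=0,\qquad E\big[\|w_t\|^2\mid\mathcal F_t\big]\le A\big(1+\|\nabla f(x_t)\|^2\big).$$

Bertsekas and Tsitsiklis [BeT00] proved gradient convergence for descent methods with errors without any boundedness assumption. They named two kinds of methods that are out of reach of an ODE analysis: diagonal scaling that depends on the history, and single-component updates chosen by an arbitrary mechanism. Both have the form (1.2). Their descent condition, however, is guaranteed for (1.2) only when the ratios $\gamma_{t,i}/\gamma_{t,j}$ are bounded. We examine what happens beyond that case, and obtain three results.

*Adaptive scaling.* Diagonal AdaGrad without projection can fail to minimize the average of two smooth convex functions on $\Re^{11}$ that have bounded gradients and a common minimizer (Proposition 4).

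*Limited imbalance.* Under (a)–(c), $f(x_t)\to f^*$ if the imbalance between the components grows no faster than the square of the logarithm of the accumulated stepsize (Proposition 1). For every larger power of the logarithm, this is false in some finite dimension (Proposition 5).

*Arbitrary selection.* Conditions (a)–(c) alone guarantee $f(x_t)\to f^*$ exactly when $n\le2$, and $\nabla f(x_t)\to0$ exactly when $n\le3$ (Propositions 2 and 3).

The counterexamples share one mechanism. The cost is a smoothed maximum of linear functions, plus a term with a very small slope. The linear function that is currently largest depends mainly on components that move slowly. Meanwhile, the small slope drives other components up a second linear function, which costs nothing as long as that function is below the maximum. The roles are then exchanged, and the cost reductions over all exchanges have a small sum. The examples have unbounded sets of minimizers and very large constants. They show that certain theorems are impossible, and are not meant to describe typical computations.

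The related literature falls into three groups.

(1) *Adaptive methods.* AdaGrad is due to Duchi, Hazan, and Singer [DHS11] and to McMahan and Streeter [McS10]. For the form considered here, their convex guarantees involve a bound on the distance from the iterates to a solution. That bound has been removed for smooth problems with exact gradients [TrP21], [LNE23], and for stochastic gradients with a single scalar stepsize [LNE23], [AtK23]. Bounds on the average squared gradient do not need it either [DBB22]. To our knowledge, convergence of the cost for the stochastic diagonal method had remained unsettled. The earlier negative results known to us are of a different kind: Orabona and Pál [OrP18] use adversarial loss sequences on unbounded domains, and Reddi, Kale, and Kumar [RKK18] exploit the short memory of Adam.

(2) *Asynchronous and coordinate methods.* Convergence results usually restrict the relative frequencies of the updates [TBA86], [Bor98], or use special structure of the cost [LuT92], [Kiw97]. Powell's example of failure of coordinate minimization [Pow73] is nonconvex. In the convex example of Bolte and Pauwels [BoP22], the iterates fail to converge, but the cost tends to its minimum.

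(3) *Stationary sequences that do not minimize.* For a convex function with unbounded level sets, $\nabla f(x_t)\to0$ does not imply $f(x_t)\to f^*$; see [AuC89], [Tod89]. The function $v^2/u$ is the familiar illustration, and its tangent planes suggest the linear functions used below. The work lies in making a given algorithm follow such a sequence.

Section 2 proves convergence under a balance condition, and section 3 treats arbitrary selection of components. Section 4 is devoted to AdaGrad. In section 5 we show that the exponent in the balance condition cannot be improved.

## 2. Gradient methods with unequal stepsizes

In this section and the next we write $g_t=\nabla f(x_t)$. A prime denotes transposition. Divide time into windows $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}$ is the first $t$ with $\sum_{r=t_k}^{t-1}\gamma_r\ge1$. Let

$$\mu_k=\min_i\sum_{t=t_k}^{t_{k+1}-1}\gamma_{t,i},\qquad e_k=\max_{t_k\le t\le t_{k+1}}\Big\|\sum_{r=t_k}^{t-1}\Gamma_rw_r\Big\|.$$

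Thus $\mu_k$ is the stepsize received in window $k$ by the most neglected component.

We use the theorem of Robbins and Siegmund [RoS71]. It states that if nonnegative adapted sequences satisfy $E[Y_{t+1}\mid\mathcal F_t]\le(1+a_t)Y_t+b_t-c_t$ and $\sum_t(a_t+b_t)<\infty$, then, with probability 1, $Y_t$ converges and $\sum_tc_t<\infty$. The next lemma is a standard consequence.

**Lemma 1.** *Under (a)–(c), the following hold with probability 1. The sequence $f(x_t)$ converges, $g_t$ is bounded, the series $\sum_t\Gamma_tw_t$ converges, and*

$$\sum_tg_t'\Gamma_tg_t<\infty,\qquad\sum_ke_k^2<\infty .$$

*Proof.* Let $Y_t=f(x_t)-f^*$. The Lipschitz condition gives $\|g_t\|^2\le2LY_t$ and

$$E[Y_{t+1}\mid\mathcal F_t]\le Y_t-g_t'\Gamma_tg_t+\tfrac L2\gamma_t^2\big(A+(1+A)\|g_t\|^2\big).$$

Hence $Y_t$ converges, $g_t$ is bounded, and $\sum_t g_t'\Gamma_tg_t<\infty$. It follows that $\sum_tE[\|\Gamma_tw_t\|^2\mid\mathcal F_t]<\infty$.

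Stop the martingale $\sum_t\Gamma_tw_t$ just before this last sum exceeds $N$. The stopped martingale converges. By Doob's inequality between the stopping times $t_k$, it satisfies $E[\sum_ke_k^2]\le4N$. Almost every path is left unstopped when $N$ is large enough. ∎

**Proposition 1.** *Assume (a)–(c). With probability 1 on the event*

$$\sum_{k\ge1}\frac{\sqrt{\mu_k}}k=\infty, \tag{2.1}$$

*we have $f(x_t)\to f^*$ and $\nabla f(x_t)\to0$. In particular, this is so if $\mu_k\ge c/\log^2k$ for some $c>0$ and all large $k$.*

*Proof.* Fix a path as in Lemma 1, and define $D_k\ge0$ by

$$D_k^2=e_k^2+\sum_{t=t_k}^{t_{k+1}-1}g_t'\Gamma_tg_t .$$

Then $\sum_kD_k^2<\infty$. For large $k$, the stepsizes $\gamma_t$ in window $k$ add to at most 2. Since $\|\Gamma_tg_t\|^2\le\gamma_t\,g_t'\Gamma_tg_t$, the Cauchy–Schwarz inequality gives

$$\|x_t-x_{t_k}\|\le3D_k,\qquad t_k\le t\le t_{k+1}. \tag{2.2}$$

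For each $i$, the window contains a time $t$ with $\mu_kg_{t,i}^2\le D_k^2$. By (2.2) and $\mu_k\le2$, we obtain $\sqrt{\mu_k}\,\|g_{t_k}\|\le CD_k$ for a constant $C$.

Suppose that $f(x_t)\ge f(z)+\delta$ for some $z$, some $\delta>0$, and all large $t$. Convexity gives $\delta\le\|g_{t_k}\|\,\|x_{t_k}-z\|$. Thus, for a constant $C_1$ depending on the path and all large $k$,

$$\frac{\delta\sqrt{\mu_k}}k\le CD_k\cdot\frac{C_1+3(D_1+\dots+D_k)}k .$$

By Hardy's inequality, the running averages of a square summable sequence are square summable. The right-hand side is therefore summable, contrary to (2.1). Hence $f(x_t)\to f^*$, and $\|g_t\|^2\le2L(f(x_t)-f^*)\to0$. ∎

The last step is related to the lemma on square summable sequences used by Boyle and Dykstra [BoD86].

## 3. Asynchronous gradient methods

We now drop (2.1). The answer then depends on the dimension.

**Proposition 2.** *Assume (a)–(c). If $n\le3$, then $\nabla f(x_t)\to0$ with probability 1. If $n\le2$, then also $f(x_t)\to f^*$ with probability 1.*

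*Proof.* By adding variables on which $f$ does not depend, we may take $n=3$ for the first assertion and $n=2$ for the second. Fix a path as in Lemma 1. Interpolate the iterates linearly to a curve $x(s)$, and put $g(s)=\nabla f(x(s))$. The steps tend to zero, so $g(s)$ is bounded and $f(x(s))$ converges. Below, $o(1)$ tends to zero as the earliest time involved tends to infinity.

If $g_i$ has no zero in an interval $(r,s)$, then

$$g_i(s)\big(x_i(s)-x_i(r)\big)\le o(1). \tag{3.1}$$

Indeed, the terms $-\gamma_{t,i}g_{t,i}$ with $r<t<s$ contribute nonpositively. The accumulated errors and the two end steps are $o(1)$.

The set of times at which $g_1g_2=0$ is the union of the four closed sets

$$\{g_1=0,\ \pm g_2\ge0\},\qquad\{g_2=0,\ \pm g_1\ge0\}. \tag{3.2}$$

Let $n=3$, and suppose that some component of $g$, say $g_3$, does not tend to zero. By (b) and Lemma 1, $\liminf|g_3|=0$. So there are $\epsilon>0$ and arbitrarily late compact intervals $I$ on which $|g_3|\ge\epsilon$ and $|g_3|$ takes every value in $[\epsilon,2\epsilon]$. On $I$ we have $\gamma_{t,3}|g_{t,3}|\le\gamma_{t,3}g_{t,3}^2/\epsilon$, so $x_3$ varies by $o(1)$.

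A convex function with Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]

$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)+\nabla f(y)'(y-x).$$

For $r,s\in I$, in either order, it follows that

$$\tfrac1{2L}\|g(r)-g(s)\|^2\le\sum_{i=1}^2g_i(s)\big(x_i(s)-x_i(r)\big)+o(1). \tag{3.3}$$

If $r$ and $s$ belong to the same set in (3.2), the sum in (3.3) is nonpositive for one of the two orders. Thus $g$ varies by $o(1)$ on the part of $I$ in each of the four sets.

By (3.1) and (3.3), $g$ also varies by $o(1)$ on the closure of each connected component of the rest of $I$. Such a component either equals $I$ or has an endpoint in one of the four sets. Hence $g(I)$ is covered by four sets of diameter $o(1)$. This is impossible, because $|g_3|$ ranges over $[\epsilon,2\epsilon]$.

Now let $n=2$. We know that $g(s)\to0$. If $f(x_t)$ does not tend to $f^*$, there are $z$ and $\delta>0$ such that

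$$g(s)'(x(s)-z)\ge\delta\qquad\text{for all large }s. \tag{3.4}$$

If $g_1g_2$ has no zeros after some time, fix a large $r$ and let $s\to\infty$. Then $g(s)'(x(r)-z)\to0$, and (3.1) contradicts (3.4).

Otherwise one of the sets (3.2) is unbounded, say $\{g_1=0,\ g_2\ge0\}$. Along this set, (3.4) gives $g_2>0$ and $x_2\to\infty$. For $r$ and $s$ in the set, monotonicity of $\nabla f$ gives $(g_2(s)-g_2(r))(x_2(s)-x_2(r))\ge0$. Fixing a large $r$, we find $g_2(s)\ge g_2(r)>0$ for arbitrarily large $s$, a contradiction. ∎

Neither restriction on the dimension can be relaxed.

**Proposition 3.** *For each $n\in\{3,4,5\}$, there are a convex function $f\ge0$ on $\Re^n$, with bounded Lipschitz gradient and $f(0)=0$, and a point $x_0$, with the following property. Let $0<\gamma_t\le1$ and $\sum_t\gamma_t=\infty$. One can select a single component at each time $t$, and update it with stepsize $\gamma_t$ and no error, so that (b) holds and $f(x_t)\ge1/8$ for all $t$. In addition,*

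$$\limsup_{t\to\infty}\|\nabla f(x_t)\|\ge\tfrac13\quad\text{if }n=4,\qquad\inf_t\|\nabla f(x_t)\|\ge\tfrac15\quad\text{if }n=5 .$$

Here and in section 4, the small slope is supplied by

$$\psi(r)=\frac1{100\log(3+r)},\qquad r\ge-1, \tag{3.5}$$

continued along its tangent for $r<-1$. This function is positive, convex, and strictly decreasing. Its derivative is Lipschitz and satisfies $|\psi'|\le1/50$.

*Proof.* Write $x=(u,v^{(0)},v^{(1)},z)$ with $z\in\Re^{n-3}$, and read superscripts modulo 2. Indices $i,j$ run over the integers from a sufficiently large $J$ on.

For $n=4$, take the segment $[0,1/3]$. For $n=5$, take the segment from $(1/3,0)$ to $(0,1/3)$. Choose points $\theta_j$ on the segment that visit both ends infinitely often and satisfy $\|\theta_{j+1}-\theta_j\|\le1/j$. For $n=3$, omit $z$ and $\theta_j$. Put

$$V_j=8^j,\qquad U_j=2^{4j^2},\qquad \bar u_j=U_{j-1}V_{j+1},\qquad c_j=\tfrac12+\tfrac1j,$$

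and define vectors $q_j$ by

$$q_j'x=v^{(j)}/V_j-u/U_j+\theta_j'z .$$

Let $F(x)=\sup_j\{q_j'x+\frac12\|q_j\|^2\}$, and let $M(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. The function $M$ is convex, its gradient is Lipschitz and lies in the closed convex hull of the $q_j$, and $M(x)\ge q_j'x$ for all $j$. Moreover,

$$q_j'x\ge q_i'x+\tfrac12\|q_i-q_j\|^2\ \ \forall\, i\quad\Longrightarrow\quad\nabla M(x)=q_j, \tag{3.6}$$

because the hypothesis says that the index $j$ attains the supremum defining $F(x-q_j)$.

Let $\chi$ be the continuously differentiable function that vanishes on $(-\infty,1/4]$, equals $2(r-1/4)^2$ on $[1/4,1/2]$, and has slope 1 afterwards. Set

$$f(x)=\chi\big(M(x)+\psi(u)+\psi(v^{(0)})+\psi(v^{(1)})\big).$$

This function is convex and nonnegative, has a bounded Lipschitz gradient, and vanishes at 0. Each update moves a component by at most 1.

Start with $v^{(J)}=c_JV_J$ and all other components zero. We proceed in stages $j=J,J+1,\dots$. Stage $j$ begins with

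$$z=0,\qquad0\le u\le\bar u_j,\qquad c_jV_j\le v^{(j)}\le V_j,\qquad0\le v^{(j+1)}\le V_j,$$

and consists of three parts.

1. Update $u$ until $u\ge\bar u_j$.
2. Update $v^{(j+1)}$ until $v^{(j+1)}\ge c_{j+1}V_{j+1}$.
3. Update each component of $z$ in which $\theta_j$ vanishes, until it has received stepsize at least 1.

As long as $z=0$ and $u\le\bar u_j+1$, we have $q_j'x\ge c_j-2^{-j}>1/2$. Then $\chi$ is evaluated where its slope is 1, and $f\ge1/8$. Since $\partial f/\partial u\le\psi'(u)<0$, part 1 terminates, with $u\le\bar u_j+1$.

We next check the hypothesis of (3.6) after part 1, for $0\le v^{(j+1)}\le c_{j+1}V_{j+1}+1$. We have $q_i'x\le V_{j+1}/V_i-\bar u_j/U_i$. This is nonpositive for $i<j$ and at most $1/8$ for $i\ge j+2$. Since $\frac12\|q_i-q_j\|^2\le1/8$, these indices satisfy the required inequality. For $i=j+1$,

$$q_{j+1}'x+\tfrac12\|q_{j+1}-q_j\|^2\le c_{j+1}+\frac1{2j^2}+2^{-j}\le c_j-2^{-j}.$$

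Thus $\nabla M=q_j$. In part 2 the relevant partial derivative is therefore $\psi'(v^{(j+1)})<0$, and this part terminates. In part 3 it is zero, and $x$ does not move. The initial conditions of stage $j+1$ follow.

The first three components tend to infinity, so each receives infinite total stepsize. Part 3 ensures the same for the components of $z$. Finally, $\nabla_zf$ equals $\theta_j$ during part 2 and belongs to the chosen segment at all times. This gives the bounds on the gradient. ∎

## 4. Adaptive gradient methods

In Proposition 3 the order of the updates was chosen to do harm. We now show that a standard method can produce a harmful imbalance by itself.

Let $f=(f_++f_-)/2$, and let $\xi_t$ be independent signs, each equally likely to be $+$ or $-$. Diagonal AdaGrad, with parameters $\eta>0$ and $b>0$, is the iteration

$$\hat g_t=\nabla f_{\xi_t}(x_t),\qquad S_{t,i}=\Big(b^2+\sum_{r=0}^t\hat g_{r,i}^2\Big)^{1/2},\qquad x_{t+1,i}=x_{t,i}-\eta\,\frac{\hat g_{t,i}}{S_{t,i}}. \tag{4.1}$$

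**Proposition 4.** *Let $\eta$, $b$, and $\delta$ be positive. There are nonnegative convex $C^\infty$ functions $f_+$ and $f_-$ on $\Re^{11}$, with bounded Lipschitz gradients and $f_+(0)=f_-(0)=0$, and a point $x_0$, such that with probability at least $1-\delta$ the iteration (4.1) satisfies*

$$f(x_t)\ge\eta b/4\qquad\forall\ t .$$

*On the same event, the average of $x_0,\dots,x_t$ has cost at least $\eta b/4$ for infinitely many $t$.*

*Remarks.* (i) The errors $\hat g_t-\nabla f(x_t)$ are bounded, have zero conditional mean, and vanish at every minimizer of $f$. The ordinary stochastic gradient method with stepsize $1/(t+1)$ solves the same problem, by Proposition 1.

(ii) The stepsizes in (4.1) depend on the current sample and need not be square summable, so Lemma 1 is not available.

(iii) The proposition does not apply to AdaGrad with projection on a bounded set, or to the dual averaging version in [DHS11].

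We use the following smoothing. Let $B$ be the closed ball of radius $1/2$ about the origin, and let $\zeta$ have a smooth, radially symmetric density supported in $B$. For a convex Lipschitz function $F$, put $F^\circ(x)=E[F(x+\zeta)]$. Then $F^\circ$ is convex and $C^\infty$. Its gradient is bounded and Lipschitz, with constants that depend only on the density and the Lipschitz constant of $F$.

Suppose that $F=\max\{0,\sup_jA_j\}$, where the $A_j$ are linear and $\nabla A_j\to0$. The maximum is attained everywhere, and at almost every point $\nabla F$ is the gradient of a function attaining it. Hence

$$\nabla F^\circ(x)=\sum_j\lambda_j\nabla A_j,\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le1, \tag{4.2}$$

where $\lambda_j=0$ if $A_j<F$ throughout $x+B$.

*Proof of Proposition 4.* Replacing $f_\pm(x)$ by $\eta bf_\pm(x/\eta)$ shows that it is enough to treat $\eta=b=1$.

The components of $x$ are a scalar $u$ and five pairs $(y^{(k)},\bar y^{(k)})$, with superscripts read modulo 5. We define and smooth all functions in the variables

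$$u,\qquad v^{(k)}=y^{(k)}+\bar y^{(k)},\qquad d^{(k)}=y^{(k)}-\bar y^{(k)},$$

while (4.1) acts on the original components. Let $J$ be a sufficiently large integer. For $j\ge J$, put

$$T_j=2^{4j^2},\quad U_j=2^{2j^2+j/4},\quad V_j=2^{j^2+j/4},\quad\epsilon_j=j^{-3},\quad c_j=\tfrac12+\tfrac1j,$$

$$A_j^\pm=\frac{v^{(j)}}{V_j}-\frac u{U_j}\pm\epsilon_jd^{(j)},\qquad F_\pm=\max\Big\{0,\sup_{j\ge J}A_j^\pm\Big\}.$$

Let $H(d)=d^2/4$ for $|d|\le2$, and $H(d)=|d|-1$ otherwise. With $\psi$ as in (3.5), define

$$\Phi_\pm=F_\pm+\psi(u)+\sum_{k=1}^5\big(\psi(v^{(k)})+H(d^{(k)})\big),\qquad f_\pm=\big(\max\{0,\Phi_\pm-\tfrac14\}\big)^\circ .$$

Since $\Phi_\pm<1/4$ on $B$, we have $f_\pm(0)=0$. The starting point has $v^{(J)}=c_JV_J$, and all the other new variables are zero.

We analyze (4.1) for the functions $\Phi_\pm^\circ$ in place of $f_\pm$. We will show that, with high probability, $F_\pm>1/2$ on $x_t+B$ for all $t$. On that event $f_\pm=\Phi_\pm^\circ-1/4$ near every iterate. The two iterations then coincide, and $f(x_t)\ge1/4$.

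Both functions $\Phi_\pm^\circ$ have a $u$-derivative in $[-1,\psi'(u+1)]$. In particular, $u_t$ increases. For any real numbers $a_r$, the Cauchy–Schwarz inequality and comparison with an integral give

$$\sum_{r<t}\frac{|a_r|}{(1+\sum_{s\le r}a_s^2)^{1/2}}\le\Big(t\log\Big(1+\sum_{r<t}a_r^2\Big)\Big)^{1/2}. \tag{4.3}$$

Consequently

$$0\le u_t\le\sqrt{t\log(1+t)}. \tag{4.4}$$

Now fix a pair $k$ and drop its superscript. Let $S_t$ and $\bar S_t$ be its two denominators in (4.1), and put $W_t=S_t+\bar S_t$. Let $p_t$ and $h_t$ be the derivatives of the sampled function at $x_t$ with respect to $v$ and $d$. The corresponding components of $\hat g_t$ are $p_t+h_t$ and $p_t-h_t$. By (4.2),

$$p_t=(\psi^\circ)'(v_t)+\sum_{i\equiv k}\frac{\lambda_i}{V_i},\qquad h_t=(H^\circ)'(d_t)+\xi_t\nu_t,\qquad\nu_t=\sum_{i\equiv k}\lambda_i\epsilon_i, \tag{4.5}$$

where the weights depend on $x_t$ and $\xi_t$. We have $|p_t|+\nu_t\le1/4$, and $(H^\circ)'(d)=d/2$ for $|d|\le1$. The point of (4.5) is that a pair receives noise exactly when one of its linear functions pushes $v$ down.

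**Lemma 2.** *For all $t$ we have $|d_t|\le1$, $|p_t\pm h_t|\le1$, and*

$$W_t\le6\Big(1+\sum_{r\le t}(|p_r|+\nu_r)^2\Big)^{1/2}. \tag{4.6}$$

*For $s\le t$,*

$$v_t\ge v_s-\sum_{r=s}^{t-1}\frac{4p_r}{W_r}-2-\log(t+2). \tag{4.7}$$

*If also $v_s\ge a$, then*

$$v_t\ge a-\sum_{s\le r<t,\ v_r<a}\frac{4\max\{p_r,0\}}{W_r}-4-\log(t+2). \tag{4.8}$$

*Proof.* Let $\kappa_t=(1/S_t+1/\bar S_t)/2$, a nonincreasing sequence in $(0,1]$. If $|d_t|\le1$, subtracting the two updates gives

$$d_{t+1}=(1-\kappa_t)d_t+\kappa_tm_t,\qquad|m_t|\le2(|p_t|+\nu_t)\le\tfrac12 .$$

The first two bounds follow by induction.

By convexity of the square, $d_t^2\le(d_t^2-d_{t+1}^2)/\kappa_t+m_t^2$. Let $Q$ be the sum in (4.6), and let $N=\max\{S_t,\bar S_t\}\ge1$. Summation by parts yields

$$\sum_{r\le t}d_r^2\le1/\kappa_t+4Q\le N+4Q .$$

Since $(p_r\pm h_r)^2\le2(|p_r|+\nu_r)^2+d_r^2/2$, we get $N^2\le1+4Q+N/2$. Thus $N^2\le2+8Q$, which proves (4.6).

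Next, $S_t(y_{t+1}-y_t)+\bar S_t(\bar y_{t+1}-\bar y_t)=-2p_t$. Equivalently,

$$v_{t+1}-v_t=-\frac{4p_t}{W_t}-\rho_t(d_{t+1}-d_t),\qquad\rho_t=\frac{S_t-\bar S_t}{W_t}=\tanh\Big(\tfrac12\log\frac{S_t}{\bar S_t}\Big).$$

Both denominators are nondecreasing and lie in $[1,\sqrt{t+2}]$. The total variation of $\rho$ up to time $t$ is therefore at most $\log(t+2)$. Summation by parts, with $|d_r|\le1$, gives (4.7).

For (4.8), we may assume $v_t<a$. Apply (4.7) from the time just after the last time in $[s,t]$ at which $v\ge a$, and note that one step changes $v$ by at most 2. ∎

The next lemma contains all the probability that we need. It says that the noise does slow a pair down, and that $u$ is hardly slowed at all. Let $S_t^u$ be the denominator for $u$.

**Lemma 3.** *With probability at least $1-C/J$, where $C$ is an absolute constant,*

$$1+\sum_{r\le t}\nu_r^2\le5J\,W_t^2\qquad\text{for all }t\text{ and all five pairs}, \tag{4.9}$$

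$$S^u_{T_j}\le j^4\qquad\text{for all }j\ge J. \tag{4.10}$$

*Proof.* Let $\nu^+,\nu^-\ge0$ be the two possible values of $\nu_t$, given the past $\mathcal F_t$. Then

$$E[h_t^2\mid\mathcal F_t]=\tfrac12\big(\tfrac{d_t}2+\nu^+\big)^2+\tfrac12\big(\tfrac{d_t}2-\nu^-\big)^2\ge\tfrac14(\nu^++\nu^-)^2\ge\tfrac12E[\nu_t^2\mid\mathcal F_t].$$

For $Y,Z\in[0,1]$, the bound $e^a\le1+a+a^2$, valid for $|a|\le1$, gives $e^{(Y-Z)/2}\le1+(3Y-Z)/4$. Taking $Y=\nu_t^2/8$ and $Z=h_t^2$, we see that

$$\exp\Big(\tfrac12\sum_{r<t}\big(\nu_r^2/8-h_r^2\big)\Big)$$

is a supermartingale. By the maximal inequality, $\sum_{r\le t}\nu_r^2\le8J+8\sum_{r\le t}h_r^2$ for all $t$, except with probability $e^{-J/2}$. Since $W_t^2\ge2+2\sum_{r\le t}h_r^2$, this gives (4.9) for the pair.

For (4.10) we use a descent estimate of the usual kind (cf. [DBB22]). Let $\phi=(\Phi_+^\circ+\Phi_-^\circ)/2$. Then $\phi\ge0$, $\phi(x_0)\le2$, and $\nabla\phi$ has a Lipschitz constant $L$ independent of $J$. All sampled partial derivatives are at most 1 in magnitude. With $S_{-1,i}=1$, we therefore have

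$$\phi(x_{t+1})\le\phi(x_t)+\sum_i\left(-\frac{\partial_i\phi(x_t)\,\hat g_{t,i}}{S_{t-1,i}}+\frac1{S_{t-1,i}}-\frac1{S_{t,i}}+\frac L2\,\frac{\hat g_{t,i}^2}{S_{t,i}^2}\right).$$

Sum over $t\le T$, take expectations, and use $\sum_{t\le T}\hat g_{t,i}^2/S_{t,i}^2\le\log(T+2)$. This gives

$$E\Big[\sum_{t\le T}\frac{(\partial_u\phi(x_t))^2}{S^u_{t-1}}\Big]=O\big(\log(T+2)\big).$$

The two sampled $u$-derivatives have the same sign, so each is at most $2|\partial_u\phi|$ in magnitude. Hence $S_t^u-S_{t-1}^u\le4(\partial_u\phi(x_t))^2/S_{t-1}^u$, and $E[S^u_{T_j}]=O(j^2)$. Markov's inequality and summation over $j\ge J$ complete the proof. ∎

From now on we fix a path satisfying (4.9) and (4.10). Let $I_J=[0,T_J]$, and let $I_j=[T_{j-1},T_j]$ for $j>J$. We write $X\lesssim Y$ if $X\le Cj^CY$ for an absolute constant $C$. Since $J\le j$, powers of $J$ may be absorbed in this notation.

**Lemma 4.** *For every $j\ge J$ and $t\in I_j$,*

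$$v_t^{(j)}\ge(c_j-\epsilon_j)V_j,\qquad\text{and}\qquad A_j^\pm\ge c_j-3\epsilon_j\ \text{ on }x_t+B. \tag{4.11}$$

*Proof.* The second inequality follows from the first, since $|d_t|\le1$ and (4.4) gives $u_t/U_j\lesssim2^{-j/4}$. We prove the first by induction on $j$, using the notation of Lemma 2 for the pair $j$. For $j>J$, we have $c_{j-1}-3\epsilon_{j-1}\ge c_j+3\epsilon_j$, so the induction hypothesis implies

$$F_\pm\ge c_j+3\epsilon_j\ \text{ on }x_t+B,\qquad t\le T_{j-1}. \tag{4.12}$$

*The earlier linear functions of the pair drop out.* Let $t^*=2^{4j^2-18j}$. By (4.10), each step before $t^*$ raises $u$ by at least $|\psi'(u_{t^*}+1)|/j^4$. From (3.5) and (4.4) we get $u_{t^*}(u_{t^*}+4)\gtrsim t^*$, and so $u_{t^*}\gtrsim2^{2j^2-9j}$. For $i\le j-5$,

$$V_jU_i/V_i=2^{i^2}V_j\lesssim2^{2j^2-39j/4}.$$

Hence $u_t-1\ge3V_jU_i/V_i$ for all $t\ge t^*$. If also $v_t\le V_j$ and $i\equiv j$, then $A_i^\pm<0$ on $x_t+B$.Thus, when $t\ge t^*$ and $v_t\le V_j$, only indices $i\ge j$ contribute to (4.5). Since $\epsilon_iV_i$ is increasing, we then have

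$$p_t\le\frac{\nu_t}{\epsilon_jV_j}. \tag{4.13}$$

For $j=J$ there are no earlier indices, and (4.13) holds at all times.

*The pair reaches its target.* Let $j>J$. If $t\le T_{j-1}$ and $v_t<0$, then by (4.12) all the weights in (4.5) vanish, so $p_t<0$. From (4.8) with $s=0$ and $a=0$,

$$v_t\ge-4-\log(t+2),\qquad t\le T_{j-1}. \tag{4.14}$$

Suppose that $v_t<c_jV_j$ throughout $[t^*,T_{j-1}]$. For $i\ge j$ with $i\equiv j$, we then have $A_i^\pm<c_j+3\epsilon_j$ on $x_t+B$. By (4.12) and the preceding step, all the weights in (4.5) vanish on this interval. Hence $\nu_t=0$ and $-p_t\gtrsim1/V_j$. It follows that

$$P=\sum_{t^*\le t<T_{j-1}}|p_t|\gtrsim\frac{T_{j-1}}{V_j}\ge2^{3j^2-33j/4}.$$

By (4.6), $W_t\le6\sqrt{1+t^*+P}$ for $t<T_{j-1}$. Therefore

$$-\sum_{t^*\le t<T_{j-1}}\frac{4p_t}{W_t}\ge\frac13\min\Big\{\frac P{\sqrt{t^*}},\sqrt P\Big\}\gtrsim2^{j^2+3j/4}=2^{j/2}V_j .$$

Together with (4.7) and (4.14), this contradicts $v_{T_{j-1}}<c_jV_j$. So $v_s\ge c_jV_j$ for some $s\in[t^*,T_{j-1}]$. For $j=J$, we take $s=0$.

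*The pair cannot be pushed back in time.* Apply (4.8) from time $s$, with $a=c_jV_j$ and $t\le T_j$. Inequality (4.13) holds for every term of the sum. By (4.9) and (4.3), that sum is at most

$$\frac4{\epsilon_jV_j}\sum_{r<T_j}\frac{\nu_r}{W_r}\le\frac{4\sqrt{5J\,T_j\log(1+T_j)}}{\epsilon_jV_j}\lesssim2^{-j/2}V_j .$$

Hence $v_t\ge(c_j-\epsilon_j)V_j$ on $[s,T_j]$, an interval that contains $I_j$. ∎

The intervals $I_j$ cover all times, and $c_j-3\epsilon_j>1/2$. Taking $J\ge C/\delta$ in Lemma 3 proves the first assertion of the proposition.

For the second, let $j>J$ and let $\bar x$ be the average of $x_0,\dots,x_{T_j}$. By (4.4) and (4.14), $A_j^\pm\ge-1$ on $x_t+B$ for $t<T_{j-1}$. These times form a fraction at most $2^{4-8j}$ of the total. Since $A_j^\pm$ is linear, (4.11) gives $A_j^\pm>1/2$ on $\bar x+B$. Hence $f(\bar x)\ge1/4$. ∎

## 5. The balance condition revisited

We finally show that the exponent 2 in Proposition 1 is the largest one valid in all dimensions. Write $\tau_t=\sum_{r<t}\gamma_r$.

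**Proposition 5.** *For every $\beta>2$, there are a dimension $n$, a nonnegative convex $C^\infty$ function $f$ on $\Re^n$ with bounded Lipschitz gradient and $f(0)=0$, a point $x_0$, and $c>0$, with the following property. Whenever $0<\gamma_t\le1$ and $\sum_t\gamma_t=\infty$, there are stepsizes with*

$$\max_i\gamma_{t,i}=\gamma_t,\qquad\min_i\gamma_{t,i}\ge\frac{c\,\gamma_t}{\log^\beta(2+\tau_t)}, \tag{5.1}$$

*for which (1.2), without errors, satisfies $f(x_t)\ge1/4$ for all $t$.*

Since $\tau_t\le2k+2$ in window $k$, (5.1) bounds $\mu_k$ below by a positive multiple of $1/\log^\beta k$ for $k\ge2$.

*Proof.* Choose $\epsilon>0$ with $\beta>2+8\epsilon$, and an integer $m$ with $\epsilon(m-1)>2$. All indices are at least $J$, where $J$ is large. In this proof, $o(1)$ denotes a quantity that tends to zero uniformly as $J\to\infty$. Put

$$G_j=j^\epsilon,\qquad R_j=(j!)^{2\epsilon},\qquad\delta_j=j^{-1-\epsilon},\qquad c_j=\tfrac12+3\sum_{i\ge j}\delta_i .$$

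Choose successively unit vectors $\omega_j\in\Re^m$, with nonnegative components, such that $\omega_i'\omega_j\le1-2/G_i$ for $i<j$. This is possible because $\omega_i$ excludes a spherical cap of area $O(i^{-\epsilon(m-1)/2})$, and these areas have sum $o(1)$. Define vectors in $\Re^{m+1}$ by

$$z_j=R_j(1,\omega_j),\qquad q_j=R_j^{-1}(1-G_j,\ G_j\omega_j).$$

Then $\|z_j\|^2=2R_j^2$, $G_j\le R_j\|q_j\|\le2G_j$, and $q_j'z_j=1$. For $i<j$,

$$q_i'z_j\le-R_j/R_i,\qquad q_i'q_j\ge0,\qquad z_i'z_j\ge R_iR_j. \tag{5.2}$$

Let $x$ consist of two blocks $y^{(0)},y^{(1)}\in\Re^{m+1}$, with superscripts read modulo 2. Put

$$a_j=q_j'y^{(j)},\qquad b_j=z_j'y^{(j)}/\|z_j\|^2,$$

$$\Phi=\max\Big\{0,\sup_ja_j\Big\}+\sum_j\delta_j\max\{0,2-b_j\},\qquad f=\big(\max\{0,\Phi-\tfrac14\}\big)^\circ .$$

The function $f$ has the stated regularity, and $f(0)=0$. At a point where $\Phi>1/2$ on $x+B$, the part of $-\nabla f$ in block $k$ is

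$$\sum_{i\equiv k}\big(\kappa_i\delta_iz_i/\|z_i\|^2-\lambda_iq_i\big). \tag{5.3}$$

Here the $\lambda_i$ are as in (4.2), and $\kappa_i\in[0,1]$ equals 1 if $b_i\le3/2$ and 0 if $b_i\ge5/2$.

Start with $y^{(J)}=z_J$ and the other block zero. As long as (5.3) has applied at every step, we can write

$$y^{(k)}=\sum_{i\equiv k}\big(s_iz_i-r_iq_i/\|q_i\|^2\big). \tag{5.4}$$

Initially $s_J=1$, and the other coefficients vanish. A step of size $\gamma$ in the block of $i$ raises $s_i$ by $\gamma\kappa_i\delta_i/(2R_i^2)$ and raises $r_i$ by $\gamma\lambda_i\|q_i\|^2$.

During stage $j=J,J+1,\dots$, use stepsize $j^{-\beta}\gamma_t$ for $y^{(j)}$ and $\gamma_t$ for $y^{(j+1)}$. End the stage as soon as $a_{j+1}\ge c_{j+1}$. Thus stage $j$ begins with $a_j\ge c_j$. We show by induction on time that the following hold throughout stage $j$.

(P1) For all $i$, $s_i\le3$ and $r_i\le4$. Also $s_i\ge1/4$ for $i\le j$, and $r_i=0$ for $i>j$.

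(P2) For each $l\le j$, the $\gamma_t$ used so far in stage $l$ add to at most $6R_{l+1}^2/\delta_{l+1}$.

(P3) $a_j\ge c_j-\delta_j$.

Property (P3) implies $\Phi>1/2$ on $x+B$. It therefore justifies (5.3) and gives $f\ge1/4$.

Assume (P1)–(P3) at the current time, and use (5.4) to evaluate $a_i$ and $b_i$. The terms of index below $i$ have total norm $O(R_{i-2})$, so they contribute $O(G_iR_{i-2}/R_i)=o(1)$. The term of index $i$ contributes $s_i-r_i$ to $a_i$ and $s_i-o(1)$ to $b_i$. By (5.2) and $r_l\le16s_l$, a term of index $l>i$ contributes at most $-s_lR_l/R_i$ to $a_i$ and at least $s_lR_l/(4R_i)$ to $b_i$. Hence

$$a_i\le s_i-r_i+o(1),\qquad b_i\ge s_i-o(1). \tag{5.5}$$

For $i\le j-2$, the term $l=i+2$ gives $a_i\le-1$ and $b_i\ge3$, so that $\kappa_i=\lambda_i=0$.

For $l\ge j+2$, (P2) gives $s_l=O(R_{j+1}^2/R_l^2)$, and so $a_l\le o(1)$. Moreover, the terms of index $l\ge j+3$ have total norm $O(R_{j+1}^2/R_{j+3})$. Consequently

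$$a_{j+1}=s_{j+1}+o(1),\qquad b_{j+1}=s_{j+1}+o(1). \tag{5.6}$$

If the stage ends now, (5.6) gives $s_{j+1}\ge1/4$, and (P1)–(P3) hold for stage $j+1$.

Otherwise $a_{j+1}<c_{j+1}\le a_j-2\delta_j$. Since $\|q_j\|+\|q_{j+1}\|<\delta_j$, we have $\lambda_l=0$ for all $l>j$. By (5.6), $\kappa_{j+1}=1$. Consider the next step.

By (5.5), $s_i$ can increase only if $s_i\le5/2+o(1)$, and $r_i$ only if $r_i\le3+o(1)$. The increments are $o(1)$, so (P1) persists. At every step of the stage, $s_{j+1}$ has increased by $\gamma_t\delta_{j+1}/(2R_{j+1}^2)$. Since $s_{j+1}\le3$, (P2) persists.

For the block $y^{(j)}$, only $\lambda_j$ and the $\kappa_i$ with $i\ge j$ can be nonzero. Thus (5.3) has norm $O(G_j/R_j)$ throughout the stage. By (P2), the total decrease of $a_j$ is

$$O\Big(j^{-\beta}\,\frac{G_j^2}{R_j^2}\,\frac{R_{j+1}^2}{\delta_{j+1}}\Big)=O\big(j^{1+7\epsilon-\beta}\big).$$

This is at most $\delta_j$, because $\beta>2+8\epsilon$. So (P3) persists, and the induction is complete.

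It remains to verify (5.1). In a stage $j>J$, the bound $s_j\ge1/4$ implies $\tau_t\ge R_j^2/(2\delta_j)\ge e^j$. Hence $j^{-\beta}\ge\log^{-\beta}(2+\tau_t)$. The choice $c=(J^{-1}\log2)^\beta$ covers the first stage as well. ∎

The dimension in Proposition 5 grows as $\beta$ decreases to 2. We have not determined the best exponent in a fixed dimension, nor the best exponent for gradient convergence alone. We also do not claim that the dimension 11 in Proposition 4 is minimal.

## References

[AtK23] A. Attia and T. Koren, *SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance*, in Proc. International Conference on Machine Learning, 2023.

[AuC89] A. Auslender and J.-P. Crouzeix, *Well behaved asymptotical convex functions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 6 (1989), suppl., pp. 101–121.

[BeT00] D. P. Bertsekas and J. N. Tsitsiklis, *Gradient convergence in gradient methods with errors*, SIAM J. Optim., 10 (2000), pp. 627–642.

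[BoD86] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in Advances in Order Restricted Statistical Inference, Springer, New York, 1986, pp. 28–47.

[BoP22] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[Bor98] V. S. Borkar, *Asynchronous stochastic approximations*, SIAM J. Control Optim., 36 (1998), pp. 840–851.

[DBB22] A. Défossez, L. Bottou, F. Bach, and N. Usunier, *A simple convergence proof of Adam and Adagrad*, Trans. Mach. Learn. Res., 2022.

[DHS11] J. Duchi, E. Hazan, and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, J. Mach. Learn. Res., 12 (2011), pp. 2121–2159.

[Kiw97] K. C. Kiwiel, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 22 (1997), pp. 326–349.

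[LNE23] Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen, *On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration*, in Proc. International Conference on Learning Representations, 2023.

[LuT92] Z. Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[McS10] H. B. McMahan and M. Streeter, *Adaptive bound optimization for online convex optimization*, in Proc. Conference on Learning Theory, 2010.

[Nes04] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[OrP18] F. Orabona and D. Pál, *Scale-free online learning*, Theoret. Comput. Sci., 716 (2018), pp. 50–69.

[Pow73] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[RKK18] S. J. Reddi, S. Kale, and S. Kumar, *On the convergence of Adam and beyond*, in Proc. International Conference on Learning Representations, 2018.

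[RoS71] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[TBA86] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, *Distributed asynchronous deterministic and stochastic gradient optimization algorithms*, IEEE Trans. Automat. Control, 31 (1986), pp. 803–812.

[Tod89] M. J. Todd, *On convergence properties of algorithms for unconstrained minimization*, IMA J. Numer. Anal., 9 (1989), pp. 435–441.

[TrP21] C. Traoré and E. Pauwels, *Sequential convergence of AdaGrad algorithm for smooth convex optimization*, Oper. Res. Lett., 49 (2021), pp. 452–458.
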